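# How well can the choice of loss condition a sensing matrix?

Claude

*Autonomous unpublished manuscript*

This note asks what compressed sensing gains from the freedom to choose the loss function. Nguyen, Chin and Tran [1] extended CoSaMP [2] to the minimization of a general loss $L$ over $k$-sparse vectors. Their convergence rate depends on the restricted strong convexity (RSC) and restricted strong smoothness (RSS) constants of $L$. For measurements $y=Ax^\star$ with $A\in\mathbb R^{n\times p}$ they take least squares, and these constants become those of the restricted isometry property (RIP). However, any function of the residual,
$$L(x)=\ell(Ax-y), \tag{1}$$
is available, and $\ell$ may be designed for $A$. How small can the ratio of the two constants be made?

We answer this in the worst case over matrices whose null space constant of order $s\ge2$ is at most a fixed $\theta\in(0,1)$. With RSC and RSS of the same order $s$ imposed at sparse points, and for $p\ge 5s/\theta$, the best ratio is
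$$\min\{e^{s},\ s\log p\}^{\Theta(1)},$$
where the constants in the exponent depend only on $\theta$. In particular, a convex loss removes all dependence on the dimension, which quadratic losses cannot do. Any such dimension-free bound must be exponential in $s$.

Write $F(x)=\ell(Ax)$, so that $L(x)=F(x-x^\star)$, and put
$$D_F(x,h)=F(x+h)-F(x)-\langle\nabla F(x),h\rangle .$$

**Definition 1 (Best restricted condition number).** The number $\kappa_s(A)$ is the infimum of $\rho^+/\rho^-$ over all differentiable $\ell:\mathbb R^n\to\mathbb R$, convex or not, and all $\rho^\pm>0$ such that
$$\rho^-\|h\|_2^2\le D_F(x,h)\le\rho^+\|h\|_2^2\quad\text{whenever }|\operatorname{supp}x\cup\operatorname{supp}h|\le s. \tag{2}$$

With $s=4k$, condition (2) covers every use of RSC and RSS in the proofs of [1]. Restricting the base point $x$ to be sparse is customary; see [3].

**Definition 2 (Null space constant).** The number $\theta_s(A)$ is the least $\theta$ such that $\|v_S\|_1\le\theta\|v_{S^c}\|_1$ for all $v\in\ker A$ and all $|S|\le s$.

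Basis pursuit recovers every $s$-sparse vector exactly when $\theta_s(A)<1$ [4, Theorem 4.5]. The closest earlier work is by Cahill, Chen and Wang [5]. For fixed $\theta\in(0,1)$ and $\delta<1/\sqrt2$, and large $s$, they construct matrices with $\theta_s\le\theta$ that no row operations bring to RIP constant $\delta_{2s}\le\delta$. In our terms, this is a constant lower bound for convex quadratic $\ell$. Dirksen, Lecué and Rauhut [6] exhibit related gaps for restricted isometries in other $\ell_q$ norms. The theorem below treats all differentiable losses and gives bounds in both directions.

Throughout, $C$ denotes absolute constants, and $c_\theta,C_\theta>0$ depend only on $\theta$.

**Theorem 1.** *Let $0<\theta<1$ and $2\le s\le p$.*

*(a) Every matrix $A$ with $p$ columns and $\theta_s(A)\le\theta$ admits a convex, continuously differentiable $\ell\ge0$ with $\ell(0)=0$ that satisfies (2) with*
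$$\frac{\rho^+}{\rho^-}\le\min\left\{\Big(\frac{C}{1-\theta}\Big)^{2s+4},\ \ \frac{C s^7\log^2p}{(1-\theta)^2}\,\log^2\frac{2s}{1-\theta}\right\}. \tag{3}$$

*(b) If $p\ge5s/\theta$, some matrix $A$ with $p$ columns and $\theta_s(A)\le\theta$ has*
$$\kappa_s(A)\ge\min\{e^s,\ s\log p\}^{c_\theta}. \tag{4}$$

Allowing the dimensions to vary gives the next statement.

**Corollary 1.** *For $s\ge2$ and $0<\theta<1$, let $K_s(\theta)$ be the supremum of $\kappa_s(A)$ over matrices of all sizes with $\theta_s(A)\le\theta$. Then*
$$\max\left\{\frac12\Big(1+\frac{\theta^2}{512}\Big)^{s-1},\ \frac{1+\theta^2}{1-\theta^2}\right\}\le K_s(\theta)\le\Big(\frac{C}{1-\theta}\Big)^{2s+4}.$$
*Thus $K_s(\theta)$ is finite for every $\theta<1$, and it diverges as $\theta$ approaches the basis pursuit threshold $1$.*

**Remark.**

1) For fixed $s$ and $\theta$, every quadratic loss can have a ratio of order at least $p$. Let $U$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, with $d$ so large that $\varepsilon=4s/(\theta\sqrt d)\le1$. Take $A=[\,I,\ I+\varepsilon U\,]$, so $p=2d$. A kernel vector $v=(-w-\varepsilon Uw,\,w)$ has $\|v\|_1\ge\max\{\|w\|_1,\varepsilon\|Uw\|_1\}$. Hence
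$$\|v\|_\infty\le\frac{\|Uw\|_1+\varepsilon\|w\|_1}{\sqrt d}\le\frac{\theta}{2s}\|v\|_1,$$
which gives $\theta_s(A)\le\theta$. If $\ell(u)=u^THu$, then
$$\sum_{j\le d}F(e_{d+j}-e_j)=\varepsilon^2\operatorname{tr}H=\varepsilon^2\sum_{j\le d}F(e_j).$$
Therefore $\rho^+/\rho^-\ge2/\varepsilon^2=\theta^2p/(16s^2)$.

2) The definitions in [1] do not specify the range of the base point $x$, and the choice matters. Suppose the inequalities in (2) hold for all $x\in\mathbb R^p$ and all $s$-sparse $h$. Mollifying $F$ preserves them, and it preserves invariance under $\ker A$. The Hessian at any one point then defines a quadratic loss with the same constants. Under that reading, general losses gain nothing over quadratic ones.

3) Theorem 1 concerns the hypotheses of the algorithm and makes no claim about its iterates. With a common ratio $\kappa=\rho^+/\rho^-$, the contraction factor of [1] is $\gamma=\sqrt{2\kappa(\kappa-1)}$. The bound (3) is too large to give $\gamma<1$, and (4) shows that, for large $k$, no choice of $\ell$ gives $\gamma<1$ on the whole class. The loss in (a) uses one vector for each sparse sign pattern, and we do not claim that it is cheap to evaluate. The exponents have not been optimized.

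The rest of the note proves these results. We first state three lemmas, deduce the theorem from them, and then prove the lemmas. The first gives a convex function that is smooth along sparse directions and curved along one of them.

**Lemma 1.** *Let $2\le s\le p$ and $\theta_s(A)\le\theta<1$. There is a convex $C^1$ function $G\ge0$, invariant under $\ker A$ and with $G(0)=0$, such that for all $x,h$ as in (2),*
$$\frac1Q\int_0^1(1-\tau)\,\langle\operatorname{sign}(x+\tau h),h\rangle^2\,d\tau\le D_G(x,h)\le\frac Q2\|h\|_1^2, \tag{5}$$
*where*
$$Q=\min\left\{\Big(\frac C{1-\theta}\Big)^{s+1},\ Cs^3\log p\,\log\frac{2s}{1-\theta}\right\}.$$

**Lemma 2.** *Let $s\ge2$ and $0<\theta<1$. Some matrix with at most $5s/\theta$ columns has $\theta_s\le\theta$ and $\kappa_s\ge1+\theta^2(s-1)/4$. Moreover, $K_s(\theta)\ge(1+\theta^2)/(1-\theta^2)$.*

**Lemma 3.** *Let $0<\theta<1$ and $1\le m\le s-1$. Some matrix with at most $\exp(C_\theta s^42^m)$ columns has $\theta_s\le\theta$ and $\kappa_s\ge\frac12(1+\theta^2/512)^m$.*

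*Proof of Theorem 1 and Corollary 1.* For (a), let $W$ be a random diagonal matrix with independent entries uniform on $\{\sqrt\theta,1\}$. Since $\ker(AW^{-1})=W\ker A$, we have $\theta_s(AW^{-1})\le\sqrt\theta$. Apply Lemma 1 to $AW^{-1}$, with $\sqrt\theta$ in place of $\theta$, to obtain $G_W$. Set
$$F(x)=\mathbb E\,G_W(Wx).$$
This function is convex, nonnegative, $C^1$ and invariant under $\ker A$. So $F(x)=\ell(Ax)$ for $\ell=F\circ A^\dagger$.

The vector $\sigma=\operatorname{sign}(W(x+\tau h))$ does not depend on $W$. For all but finitely many $\tau$, it has no zero on $\operatorname{supp}h$, and then
$$\mathbb E\langle\sigma,Wh\rangle^2\ge\operatorname{Var}\langle\sigma,Wh\rangle=\tfrac14(1-\sqrt\theta)^2\|h\|_2^2 .$$
Also $\|Wh\|_1^2\le s\|h\|_2^2$. By (5), condition (2) holds with $\rho^-=(1-\sqrt\theta)^2/(8Q)$ and $\rho^+=sQ/2$. Since $1-\sqrt\theta\ge(1-\theta)/2$, this gives (3).

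For (b), note that replacing $A$ by $A\oplus I$ preserves $\theta_s$ and cannot decrease $\kappa_s$. Examples with at most $p$ columns therefore suffice. Let $m$ be the largest integer in $[1,s-1]$ with $C_\theta s^42^m\le\log p$, where $C_\theta$ is the constant of Lemma 3. Put $m=0$ if there is none. Among the examples supplied by Lemmas 2 and 3, take the one with the larger $\kappa=\kappa_s$. By Bernoulli's inequality,
$$\kappa\ge s^{\theta^2/4},\qquad 2\kappa\ge(1+\theta^2/512)^m .$$
As $s\ge2$, it follows that $m+\log s\le C'_\theta\log\kappa$. By the choice of $m$, either $m=s-1$ or $\log p<C_\theta s^42^{m+1}$. In both cases
$$\min\{s,\log(s\log p)\}\le C''_\theta\,(m+\log s),$$
and (4) follows.

The corollary follows from (a), Lemma 2, and Lemma 3 with $m=s-1$. ∎

The proofs of the lemmas use the standard dual form of the null space property. Let $V$ be the row space of $A$, and let $Z$ be the set of $s$-sparse vectors in $\{0,\pm1\}^p$. Then $\theta_s(A)\le\theta$ if and only if every $z\in Z$ has a *certificate*
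$$g_z\in V,\qquad g_z=z\ \text{ on }\operatorname{supp}z,\qquad |g_z|\le\theta\ \text{ elsewhere}. \tag{6}$$
For sufficiency, pair $v\in\ker A$ with the certificate of $\operatorname{sign}(v_S)$. For necessity, let $S=\operatorname{supp}z$. The functional $v_{S^c}\mapsto-\langle z,v\rangle$, for $v\in\ker A$, is well defined and has norm at most $\theta$ with respect to $\ell_1$. A Hahn–Banach extension supplies the entries of $g_z$ outside $S$.

*Proof of Lemma 1.* We form a smoothed maximum of penalized certificates and integrate it over all scales. Fix certificates (6), with $g_0=0$, and put $\beta=(1-\theta)/4$. We use either of two choices of parameters:
$$\begin{aligned}
&\text{(I)}&&\pi_m=m/s,&&\eta=1/(3s),&&N=(2p+1)^s;\\
&\text{(II)}&&\pi_m=1-\beta^m,&&\eta=\beta^s/2,&&N=3^s.
\end{aligned}$$
In both cases $\pi_0=0$, $\pi_s\le1$, and $\pi_m-\pi_{m-1}\ge3\eta$ for $1\le m\le s$. Define
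$$u_z(x)=\langle g_z,x\rangle-\pi_{\|z\|_0},$$
and call $z$ *active* at $x$ if $u_z(x)>\max_{z'}u_{z'}(x)-\eta$.

Let $e(z)$ be the sum of $|x_j|$ over those $j$ with $z_j\ne\operatorname{sign}x_j$. By (6),
$$\|x\|_1-2e(z)\le\langle g_z,x\rangle\le\|x\|_1-(1-\theta)e(z). \tag{7}$$
Put $a=\eta/(2s)$ and $b=2/(1-\theta)$. We claim that every $s$-sparse $x$ has two properties.

(i) At most $N$ indices are active at $x$.

(ii) If no $|x_j|$ lies in $[a,b]$, the only active index is the sign pattern $z^*$ of the entries exceeding $b$ in modulus.

Property (i) is immediate in case (I). In case (II), suppose $\|z\|_0=m$ and $z$ has a nonzero entry outside $\operatorname{supp}x$. Erasing that entry gives $z'$ with $e(z')=e(z)$. By (7),
$$2\beta\,u_{z'}+(1-2\beta)\,u_{\operatorname{sign}x}\ge\|x\|_1-1-(1-\theta)e(z)+2\beta^m\ge u_z+\beta^m.$$
So $z$ is not active. Every active index is thus supported in $\operatorname{supp}x$, which proves (i).

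For (ii), let $m^*=\|z^*\|_0$. Since $e(z^*)\le sa$, we have $u_{z^*}\ge\|x\|_1-\eta-\pi_{m^*}$. If $z$ differs from $z^*$ on $\operatorname{supp}z^*$, then $u_z\le\|x\|_1-2$. Any other $z\ne z^*$ has larger support, so $u_z\le\|x\|_1-\pi_{m^*}-3\eta$. In both cases $u_z\le u_{z^*}-2\eta$, which proves (ii).

Next we smooth the maximum in a way that ignores inactive indices. This is Nesterov's smoothing [7] with a Tsallis regularizer, as in [8]. With $r=\lceil\log N\rceil\ge2$, define for $u\in\mathbb R^Z$
$$M(u)=\min_{\zeta\in\mathbb R}\left\{\zeta+\frac{\eta}{r+1}\sum_z\Big(\frac{u_z-\zeta}{\eta}\Big)_+^{r+1}\right\}.$$
The function $M$ is convex. The minimizer $\zeta$ is determined by $\sum_z\nu_z=1$, where $\nu_z=((u_z-\zeta)/\eta)_+^r$. It is a $C^1$ function of $u$ by the implicit function theorem. Differentiating gives $\nabla M=\nu$ and
$$\nabla^2M[v,v]=\min_{\mu\in\mathbb R}\sum_zc_z(v_z-\mu)^2,\qquad c_z=\frac r\eta\,\nu_z^{1-1/r}. \tag{8}$$
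Because every $\nu_z\le1$, we have $\zeta\ge\max u-\eta$. So only active indices carry weight. When $u=u(x)$ with $x$ $s$-sparse, property (i) and Hölder's inequality give
$$\sum_zc_z\le\frac r\eta N^{1/r}\le\frac{3r}{\eta}=:B. \tag{9}$$

Let $\Phi(x)=M(u(x))-M(u(0))$. It is convex, $C^2$ and invariant under $\ker A$. Its gradient $\sum_z\nu_zg_z$ has sup norm at most $1$. When $\|x\|_1\le\eta$, only $z=0$ is active, and so $\Phi(x)=0$. By convexity, $\Phi\ge0$ everywhere. Hence
$$G(x)=\int_0^\infty t\,\Phi(x/t)\,dt$$
is finite, nonnegative and convex. It is $C^1$ by dominated convergence. Taylor's formula and Tonelli's theorem give
$$D_G(x,h)=\int_0^1(1-\tau)\int_0^\infty\nabla^2\Phi\Big(\frac{x+\tau h}{t}\Big)[h,h]\,\frac{dt}t\,d\tau. \tag{10}$$

Fix $w=x+\tau h$ with $\operatorname{supp}h\subseteq\operatorname{supp}w$; this excludes only finitely many $\tau$. Write $H_t=\nabla^2\Phi(w/t)$. By (ii) and (8), $H_t=0$ unless $|w_j|/t\in[a,b]$ for some $j$. These values of $t$ have $dt/t$-measure at most $J:=s\log(b/a)$. Furthermore,
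$$H_t[h,h]\le B\|h\|_1^2,\qquad H_t[w/t,w/t]\le B. \tag{11}$$
The first bound follows from (8) and (9) with $\mu=0$. For the second, take $\mu=\max_zu_z(w/t)$. Every active $z$ then has $|\langle g_z,w/t\rangle-\mu|\le1$, since the penalties lie in $[0,1]$. The first bound and (10) give the upper estimate in (5), with $BJ$ in place of $Q$.

For the lower estimate, note that $\nabla\Phi(w/t)$ vanishes for large $t$. By (ii), it equals $g_{\operatorname{sign}w}$ for small $t$. Integrating its derivative in $t$ yields
$$\langle\operatorname{sign}w,h\rangle=\langle g_{\operatorname{sign}w},h\rangle=\int_0^\infty H_t[w/t,h]\,\frac{dt}t .$$
The forms $H_t$ are positive semidefinite, so Cauchy–Schwarz and (11) give
$$\langle\operatorname{sign}w,h\rangle^2\le BJ\int_0^\infty H_t[h,h]\,\frac{dt}{t}.$$
Substituting into (10) proves the lower estimate, again with $BJ$ in place of $Q$.

Finally, $BJ\le Cs^3\log p\,\log(2s/(1-\theta))$ in case (I), and $BJ\le Cs^3\beta^{-s}\log(1/\beta)$ in case (II). Taking the better choice completes the proof. ∎

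The two lower bounds share some preliminaries. We specify each matrix by its row space $V$. Given a loss satisfying (2), we rescale it and subtract an affine function so that
$$\rho^-=1,\qquad \rho^+=\kappa,\qquad F(0)=0,\qquad\nabla F(0)=0.$$
All gradients of $F$ lie in $V$. For $|T|\le s$, the restriction of $F$ to $\mathbb R^T$ is convex and $2\kappa$-smooth. By [9, Theorem 2.1.5], every $x\in\mathbb R^T$ therefore satisfies
$$\|\nabla_TF(x)\|_2^2\le2\kappa\langle\nabla F(x),x\rangle. \tag{12}$$
Taking $T=\operatorname{supp}x\cup\{j\}$ for each $j$ gives
$$\|\nabla F(x)\|_\infty\le2\kappa\|x\|_2\qquad\text{if }\|x\|_0\le s-1. \tag{13}$$

To build certificates we use a *filling rule*. Suppose that at most $s$ of $R>s$ numbers are prescribed to be $\pm1$, and that the mean of all $R$ is prescribed with modulus at most $\mu$. Then the remaining numbers can be given a common value of modulus at most $(\mu R+s)/(R-s)$. This is at most $\theta$ when $\mu=\theta/2$ and $R=\lceil4s/\theta\rceil$. It is also at most $\theta$ when $\mu<\theta$ and $R$ is large.

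*Proof of Lemma 2.* Index the coordinates by a complete $R$-ary tree of depth $D$ with root $o$. Let $V$ consist of the vectors $g$ whose mean over the children of each internal vertex $v$ equals $\mu g_v$. Take $\mu>0$ and $R$ as in either case of the filling rule. Given $z\in Z$, set $g_o=z_o$ and apply the rule down the tree. This produces a certificate, so $\theta_s\le\theta$.

First take $D=1$, $\mu=\theta/2$ and $R=\lceil4s/\theta\rceil$. There are $R+1\le5s/\theta$ coordinates. The vector $g=\nabla F(e_o)$ has $g_o\ge2$ by RSC. Let $T$ consist of $o$ and the $s-1$ children on which $g$ is largest. Then (12) gives
$$g_o^2\big(1+\mu^2(s-1)\big)\le\|g_T\|_2^2\le2\kappa g_o,$$
which proves the first assertion.

The second assertion adapts the classical tree obstruction to uniform convexity [10]. Apply RSC between $\mu te_v$ and $te_w$, and average over the children $w$ of $v$. The linear term cancels, leaving
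$$\frac1R\sum_wF(te_w)\ge F(\mu te_v)+(1+\mu^2)t^2 .$$
Start from $\mu^De_o$ and descend to a maximizing child at each step. We reach a leaf $w$ with
$$\kappa\ge F(e_w)\ge(1+\mu^2)\sum_{d=0}^{D-1}\mu^{2d}.$$
Now let $D\to\infty$ and $\mu\uparrow\theta$. ∎

*Proof of Lemma 3.* We design $V$ so that large curvature along many coordinates forces larger curvature along many coordinates, at a base point with at most one more nonzero entry.

Let $\alpha=\theta/8$ and $R=\lceil4s/\theta\rceil$. Let $\delta$ be the power of $1/2$ in $(1/(4s),1/(2s)]$. Put
$$\Gamma=m2^{m+1},\qquad q=\frac{\alpha\delta}{\Gamma}\Big(\frac\alpha4\Big)^m.$$
Let $n_0$ be the least power of $2$ with
$$n_0\ge\frac{\Gamma^2}{\alpha^2\delta}\Big(\frac4\alpha\Big)^{2m}\Big(\frac4q\Big)^m, \tag{14}$$
and put $P=n_0^{2^m}$.

We need $(s+1)$-wise independent random variables $\xi_1,\dots,\xi_P\in\{0,\pm1\}$, each taking the values $1$ and $-1$ with probability $\delta/2$ apiece. They can be realized on a uniform space of $P^{s+1}$ points, by evaluating a random polynomial of degree at most $s$ over $\mathbb F_P$ and mapping its values to $\{0,\pm1\}$ [11]. Let $\Omega$ be this space with every point repeated $R$ times.

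**The matrix.** We create the coordinates recursively, together with sets of coordinates called *groups*. A group of rank $d$ has $n_0^{2^d}$ members. We start with one group of rank $m$, made of $P$ *initial* coordinates, and apply three rules.

- Every group $I$ receives a *pool* of new coordinates $(I,\omega)$, one for each $\omega\in\Omega$.
- A group of rank $d\ge1$ is split into $n_0^{2^{d-1}}$ equal *parts* $I_1,I_2,\dots$. Each part is a group of rank $d-1$.
- For such a split and each $\omega\in\Omega$, the *transversal* $\{(I_1,\omega),(I_2,\omega),\dots\}$ is also a group of rank $d-1$.

Within each group, assign distinct variables $\xi_i$ to its members $i$. Let $V$ be the space of vectors $g$ satisfying
$$\mathbb E_\omega\big[\xi_i(\omega)\,g_{(I,\omega)}\big]=2\alpha\delta\,g_i\qquad\text{for every group }I\text{ and every }i\in I. \tag{15}$$
The number of coordinates is at most $P+(m+1)|\Omega|(P+|\Omega|)^m$. Since $\log n_0\le C_\theta s^2$, this is at most $\exp(C_\theta s^42^m)$, after enlarging $C_\theta$.

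**The null space constant.** Define the *footprint* of an initial coordinate $i$ to be $\{i\}$. The footprint of $(I,\omega)$ is the union of the footprints of the members of $I$. By induction, the members of any group have nonempty, pairwise disjoint footprints.

Given $z\in Z$, choose a set $X$ of at most $s$ initial coordinates that meets the footprint of every element of $\operatorname{supp}z$. We construct a certificate $g$ in order of creation, keeping $g_j=0$ whenever the footprint of $j$ misses $X$. On the initial coordinates put $g=z$.

Suppose $g$ is defined on a group $I$. By disjointness of footprints, $Y=\operatorname{supp}g_I$ has at most $s$ elements. Provisionally set
$$g_{(I,\omega)}=\frac{2\alpha}{(1-\delta)^{|Y|-1}}\sum_{i\in Y}g_i\,\xi_i(\omega)\prod_{i'\in Y\setminus\{i\}}\mathbf 1\{\xi_{i'}(\omega)=0\}.$$
By $(s+1)$-wise independence, these values satisfy (15) for every member of $I$. At most one summand is nonzero, and $(1-\delta)^{s-1}\ge1/2$, so their moduli are at most $4\alpha=\theta/2$.

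Now apply the filling rule to each set of $R$ repeated points. This imposes $g=z$ on $\operatorname{supp}z$ while preserving the mean of the set, and hence (15). If the common footprint of the pool misses $X$, then $Y$ is empty and nothing is prescribed, so $g$ vanishes on the pool. The construction thus yields (6), and $\theta_s\le\theta$.

**Amplification.** Let $\Lambda_d=(1+\alpha^2/8)^d=(1+\theta^2/512)^d$. We may assume $\kappa\le2^m$, since otherwise $\kappa>\Lambda_m$. By (13),
$$\|\nabla F(x)\|_\infty\le\Gamma\qquad\text{if }\|x\|_0\le m\text{ and }\|x\|_1\le m. \tag{16}$$

We claim that for each $d=0,\dots,m$ there are

- a $d$-sparse $x$ with $\|x\|_1\le d$,
- a step size $t\in[(\alpha/4)^d,1]$, and
- a group $I$ of rank $m-d$,

such that a fraction at least $(q/4)^d$ of the indices $i\in I$ satisfy
$$\max_\pm F(x\pm te_i)-F(x)\ge\Lambda_dt^2. \tag{17}$$
Call these indices *good*. For $d=0$, RSC gives the claim with $x=0$, $t=1$ and the initial group.

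Assume the claim for some $d<m$, and write $\Lambda=\Lambda_d$ and $\varphi=(q/4)^d$. For a good $i$, let $x^i=x\pm te_i$ attain the maximum in (17), and let $g^i=\nabla F(x^i)$. Convexity along $e_i$ gives $|g^i_i|\ge\Lambda t$.

Let $I'$ be the part of $I$ containing $i$. Say that $\omega$ *serves* $i$ if $|g^i_{(I',\omega)}|\ge\alpha\Lambda t$. By (15) for the group $I'$, and by (16),
$$2\alpha\delta\Lambda t\le\mathbb E\big[\,|\xi_i|\,|g^i_{(I',\omega)}|\,\big]\le\alpha\delta\Lambda t+\Gamma\,\mathbb P(\omega\text{ serves }i).$$
So each good index is served with probability at least $q$. Fix an $\omega$ that serves a fraction at least $q\varphi$ of $I$. Call a part *rich* if a fraction at least $q\varphi/2$ of its members are served. Then a fraction at least $q\varphi/2$ of the parts are rich.

For a rich part $I'$, write $j=(I',\omega)$. Choose a sign $\sigma$ such that the good indices $i\in I'$ with
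$$\sigma g^i_j\ge\alpha\Lambda t \tag{18}$$
make up a fraction at least $q\varphi/4$ of $I'$. Put $t'=\alpha t/4$ and $x'=x+\sigma t'e_j$. There are two cases.

Suppose first that $F(x')-F(x)>2\Lambda t'^2$ for every rich part. Since $2\Lambda\ge\Lambda_{d+1}$, the claim holds at stage $d+1$ with the point $x$, the step $t'$, and the transversal indexed by $\omega$.

Otherwise, some rich part $I'$ has $F(x')-F(x)\le2\Lambda t'^2$. Let $i\in I'$ be a good index satisfying (18). The segment from $x^i$ to $x^i+\sigma t'e_j$ involves at most $d+2\le s$ coordinates, so $F$ is convex on it. Hence
$$\begin{aligned}
F(x^i+\sigma t'e_j)-F(x')&\ge F(x^i)+\alpha\Lambda tt'-F(x)-2\Lambda t'^2\\
&\ge\Lambda t^2\Big(1+\frac{\alpha^2}4-\frac{\alpha^2}8\Big)=\Lambda_{d+1}t^2 .
\end{aligned}$$
Since $x^i+\sigma t'e_j=x'\pm te_i$, the claim holds at stage $d+1$ with $x'$, $t$ and $I'$. This completes the induction.

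**Removing the linear term.** Take $x,t,I$ from stage $m$, so that $|I|=n_0$, and let $g=\nabla F(x)$. The functions $\xi_i/\sqrt\delta$, $i\in I$, are orthonormal on $\Omega$. Bessel's inequality, with (15) and (16), gives
$$\sum_{i\in I}g_i^2\le\frac{\Gamma^2}{4\alpha^2\delta}.$$
There are at least $(q/4)^mn_0$ good indices. By (14), one of them has $|g_i|\le\frac12(\alpha/4)^m\le t/2$. For this index, (17) and RSS on at most $m+1\le s$ coordinates yield
$$\Lambda_mt^2\le t|g_i|+\kappa t^2\le\big(\kappa+\tfrac12\big)t^2.$$
Therefore $\kappa\ge\Lambda_m-\frac12\ge\frac12\Lambda_m$, as required. ∎
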